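# Serial lot sizing with non-speculative step-wise linear transportation costs: an approximation scheme for any number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing in a serial supply chain, with linear holding costs and no backlogging. Each transportation link has an unlimited fleet of vehicles of one size, which may differ between links. It charges a setup cost per shipment, a cost per vehicle and a unit cost. Vehicle costs are non-increasing over time and linear costs are non-speculative. Our main result is a polynomial time approximation scheme in which the number of levels is part of the input. The plant may have arbitrary capacities and arbitrary non-decreasing production costs. We also prove that the problem is strongly NP-hard, even without capacities and with vehicles of size two everywhere, so that no fully polynomial scheme exists unless P = NP. Finally, the problem is polynomial if vehicles are identical, transportation has no setup cost, and the plant has a constant capacity, a constant batch size and non-speculative step-wise linear costs.

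**keywords:** Multi-level lot sizing, step-wise costs, full truckload, approximation scheme, strong NP-hardness.

## 1 Introduction

Akbalik and Rapine (2008) solve a lot sizing problem in which production pays both a setup cost and a cost per batch. One of their motivations is a plant that sends trucks to a warehouse. They assume that the plant holds no stock, so production and transportation merge into a single decision.

We remove this restriction. Goods travel through $L$ levels, each of which can hold stock, and every link has its own step-wise cost. Two features make this problem difficult. A truck may be filled with goods that are not yet needed, so leftovers can wait at many levels at once while other shipments pass through. Moreover, trucks of different sizes cut the flow at unrelated quantities. The natural dynamic program therefore needs one inventory variable per level.

We keep the assumptions of Akbalik and Rapine on transportation: setup costs are arbitrary, vehicle costs are non-increasing over time, and there is no speculative motive. We take holding costs to be linear. With $L$ part of the input, we obtain three results.

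1. There is a polynomial time approximation scheme (PTAS), for link-dependent vehicle sizes, arbitrary plant capacities and arbitrary non-decreasing production costs (Theorem 1).
2. The problem is polynomial if vehicles are identical, transportation has no setup cost, and the plant is of the type studied by Akbalik and Rapine (Theorem 2).
3. With time-dependent setup and holding costs, it is strongly NP-hard, even without capacities and with all vehicles of size two (Theorem 3).

The scheme rests on one observation. The shipments of a suitable optimal planning form disjoint *columns* that run down the chain. One extra vehicle per shipment of a column separates what precedes the column from what follows it. A cheap set of such cuts removes all long dependencies between shipment quantities.

Section 2 reviews related work, Section 3 states the model and Section 4 gives dominance properties. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes.

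## 2 State of the art

We first consider a single level. Lippman (1969) studies costs per vehicle. Akbalik and Rapine (2008, 2012) add setup costs and a constant capacity $P$. Their algorithms run in time $\mathcal O(T^4)$ when the batch size divides $P$, and $\mathcal O(T^6)$ otherwise. With arbitrary capacities the problem is NP-hard (Florian et al. 1980), but has fully polynomial approximation schemes (van Hoesel and Wagelmans 2001, Chubanov et al. 2006).

We turn to serial chains. With concave costs, the uncapacitated problem is polynomial in $L$ and $T$ (Zangwill 1969). Van Hoesel et al. (2005) add a constant production capacity, and Hwang et al. (2013) solve that model in time $\mathcal O(LT^8)$. Ahmed et al. (2016) allow a fixed number of capacity values anywhere in a chain of fixed length. They also prove hardness results for arbitrary capacities and for intermediate demands. Two-level models with capacitated vehicles are solved by Lee et al. (2003), Hwang (2010), and Kulkarni and Bansal.

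The closest work on long chains is that of Goisque and Rapine (2016, 2017), who study exact and approximation algorithms for batch deliveries. They give an algorithm polynomial in $L$ and $T$ when a fixed cost is paid per batch, and batch sizes and capacities are identical at all levels. Theorem 2 is a companion to their result, in which the plant has its own setup costs, capacity and batch size.

For the uncapacitated problem with setups, replacing $\lceil x/B\rceil$ by $\mathbf 1_{\{x>0\}}+x/B$ and applying Zangwill's algorithm gives a ratio of 2. See Gayon et al. (2017) for this kind of bound in distribution systems. We know of no better guarantee for arbitrary $L$.

We use several known ideas. Parts (a) and (b) of Property 1, and the plant part of Property 2, adapt the dominances of Akbalik and Rapine. Property 4 uses the layering technique of Baker (1994), and is a simple instance of the treedepth fragility studied by Dvořák and Sereni (2020). Our recursion on intervals of units extends that of Zangwill. The plant is handled by cost rounding, as in the single-level schemes above.

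## 3 Problem formulation

There are $L\ge2$ levels and $T$ periods. Link 1 is production at level 1. For $2\le l\le L$, link $l$ moves goods from level $l-1$ to level $l$ with no lead time. The demand $d_t$ occurs at level $L$, and is regarded as the flow on a link $L+1$.

Let $x_{l,t}$ be the integer quantity on link $l$ in period $t$. Put $X_l(t)=\sum_{j\le t}x_{l,j}$ and $D=X_{L+1}$. A *planning* satisfies

$$x_{l,t}\ge0,\qquad x_{1,t}\le P_t,\qquad X_1\ge X_2\ge\dots\ge X_L\ge D,\qquad X_l(T)=D(T).$$

A *shipment* is a pair $(l,t)$ with $x_{l,t}>0$. All data are non-negative integers, and $N$ is the input size. We assume that the instance is feasible and that $D(T)>0$.

**Storage.** The stock at level $l$ at the end of period $t$ is $s_{l,t}=X_l(t)-X_{l+1}(t)$. It costs $h_{l,t}$ per unit. We put $h_{0,t}=0$.

**Transportation.** Sending $x$ units on link $l\ge2$ in period $t$ costs $g_{l,t}(x)+p_{l,t}x$, where $B_l\ge1$ is the vehicle size and

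$$g_{l,t}(x)=f_{l,t}\mathbf 1_{\{x>0\}}+c_{l,t}\lceil x/B_l\rceil .$$

Throughout the paper we assume, for $t<T$,

$$c_{l,t}\ge c_{l,t+1},\qquad e_{l,t}:=p_{l,t}+h_{l,t}-h_{l-1,t}-p_{l,t+1}\ge0. \tag{NS}$$

The second condition is the absence of speculative motive. Both conditions hold if costs are stationary and holding costs do not decrease downstream.

**Production.** In general, $g_{1,t}$ is any non-decreasing integer-valued function with $g_{1,t}(0)=0$ that can be evaluated in polynomial time, and $p_{1,t}=0$. We call the plant *standard* if $P_t=P$ is constant, possibly infinite, and its cost has the same form as on a transportation link, with a batch size $B_1$ and with (NS).

Set $e_{l,0}=e_{l,T}=0$. Summation by parts shows that the total cost is the constant $\sum_{l,t}p_{l,t}d_t$ plus

$$\sum_{l=1}^L\sum_{t=1}^T\Big[g_{l,t}(x_{l,t})+e_{l,t}\big(X_l(t)-D(t)\big)\Big]. \tag{1}$$

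The constant is non-negative, so an approximation ratio for (1) also holds for the total cost. We work with (1), denote its minimum by $OPT$, and call the terms in $e$ *holding terms*. Any coefficients $e\ge0$ can occur: take $p=0$ and $h_{l,t}=\sum_{j\le l}e_{j,t}$.

## 4 Dominance properties

**Definition 1 (Latest planning)** *An optimal planning is latest if it minimizes $\sum_{l,t}X_l(t)$ among optimal plannings.*

Postponing units on one link does not increase the holding terms, and cannot cause a shortage upstream. In a latest planning, every feasible postponement must therefore strictly increase the $g$-costs.

**Property 1** *Let $(l,t)$ be a shipment of a latest planning. Suppose that $l\ge2$, in which case $P$ is read as $+\infty$, or that $l=1$ and the plant is standard.*

*(a) If $x_{l,t}<P$ and $B_l\nmid x_{l,t}$, then $s_{l,t-1}=0$.*

*(b) If $x_{l,t}+B_l\le P$, then $s_{l,t-1}<B_l$.*

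*(c) If $l\ge2$ and $(l,t')$ is the preceding shipment on link $l$, then link $l+1$ ships in some period of $[t',t)$.*

**Proof.** For the first shipment on the link, $s_{l,t-1}=0$. Otherwise let $t'$ be the preceding shipping period. The stock is non-increasing over $[t',t)$, so up to $\min\{x_{l,t'},s_{l,t-1},P-x_{l,t}\}$ units can be postponed from $t'$ to $t$. No setup is added.

If (a) fails, postpone one unit, which needs no new vehicle. If (b) fails, postpone $\min\{B_l,x_{l,t'}\}$ units, which removes one vehicle at $t'$ and adds at most one at $t$. If (c) fails, then $s_{l,t-1}\ge x_{l,t'}$, and we postpone the whole shipment. By (NS), none of these moves increases the cost. □

**Property 2** *Suppose that $B_2=\dots=B_L=B$. In a latest planning, the values of $X_2,\dots,X_L$ belong to*

$$\Theta_0=\{y:\ y\equiv D(v)\ (\mathrm{mod}\ B)\text{ and }0\le y-D(w)<LB\text{ for some }0\le v,w\le T\},$$

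*which has at most $L(T+1)^2$ elements. If the plant is also standard, the values of $X_1$ belong to a set $\Theta_1$ that can be listed in polynomial time.*

**Proof.** Let $l\ge2$. By Property 1(b), applied to the next shipment after $t$, the value $X_l(t)$ is $D(T)$ or exceeds a value of $X_{l+1}$ by less than $B$. By Property 1(a), applied to the next shipment that is not a multiple of $B$, it is congruent to $D(T)$ or to a value of $X_{l+1}$. Downward induction on $l$ gives the first claim.

For the plant, replace an infinite $P$ by $D(T)$, and let $Q=B_1\lfloor P/B_1\rfloor$. Given $t$, let $u\ge t$ be the first period with $s_{1,u}<B_1$, and let $v\ge u$ be the first with $s_{1,v}=0$. By Property 1, production is $0$, $Q$ or $P$ in $(t,u]$, and is $P$ or a multiple of $B_1$ in $(u,v]$. Hence, for some $i,j,\rho\in\{0,\dots,T\}$,

$$X_1(t)=X_2(u)+\big((X_2(v)-X_2(u)-\rho P)\bmod B_1\big)-iP-jQ .$$

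This leaves at most $|\Theta_0|^2(T+1)^3$ values. □

### Columns

Fix a latest planning $X$, with arbitrary vehicle sizes. For $2\le l\le L$, the *successor* of a shipment $(l,t)$ is the first shipment of link $l+1$ in a period at least $t$. It exists because the final stock is zero. By Property 1(c), distinct shipments have distinct successors, in the same order.

**Definition 2 (Column)** *The label of a shipment is the demand period $\tau$ reached by following successors. The shipments with label $\tau$ form a column. We write $S_l$ for the set of labels on link $l$, and $t_l(\tau)$ for the period of the shipment of link $l$ with label $\tau$.*

Thus $S_2\subseteq\dots\subseteq S_{L+1}$, each $t_l$ is increasing, and $t_l(\tau)\le t_{l+1}(\tau)\le\tau$.

Say that a planning $\tilde X$ *follows* $X$ if its links $2,\dots,L$ ship only in periods where they ship in $X$. Let $\tilde\theta_l(\tau)=\tilde X_l(t_l(\tau)-1)$. Since link $l+1$ does not ship in $[t_l(\tau),t_{l+1}(\tau))$, such a planning satisfies

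$$\tilde\theta_l(\tau)\ \ge\ \tilde X_{l+1}(t_l(\tau)-1)\ =\ \tilde\theta_{l+1}(\tau)\ \ge\ \dots\ \ge\ D(\tau-1). \tag{2}$$

The next property turns these inequalities into equalities, at a price that does not depend on the amount of leftover stock.

**Property 3 (Cutting columns)** *Let $R_2\subseteq\dots\subseteq R_L$ with $R_l\subseteq S_l$. Put $X'_1=X_1$ and, for $2\le l\le L$,*

$$X'_l(t)=\min\Big(\{X_l(t)\}\cup\{D(\tau-1):\tau\in R_l,\ t<t_l(\tau)\}\Big).$$

*Then $X'$ is a planning that follows $X$, and $\theta'_l(\tau)=D(\tau-1)$ for $\tau\in R_l$. Its cost is at most*

$$OPT+\sum_{l=2}^L\sum_{\tau\in R_l}c_{l,t_l(\tau)} .$$

**Proof.** Call the numbers $D(\tau-1)$ in the minimum *caps*. Caps only disappear as $t$ grows, and they do so in shipping periods of $X_l$. So $X'_l$ is non-decreasing, increases only in those periods, and goes from $0$ to $D(T)$.

For $l<L$, a cap that applies to $(l,t)$ also applies to $(l+1,t)$, so $X'_l\ge X'_{l+1}$. A cap that applies in period $t$ has $t<\tau$, so $X'_L\ge D$. Also $X'_2\le X_2\le X_1$. Thus $X'$ is a planning that follows $X$. The equality for $\theta'$ comes from the cap and (2).

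Setup costs and holding terms do not increase. For the vehicle costs, apply the caps of link $l$ one at a time. Consider a cap $\theta$ on the periods before $t^*=t_l(\tau)$, and suppose that it changes something. Let $t_0<t^*$ be the first period in which the current cumulative quantity exceeds $\theta$.

The cap moves all shipments of $(t_0,t^*)$ to $t^*$, which does not increase their vehicle cost. It also moves a part $y$ of the quantity $x$ shipped at $t_0$. Let $n=\lceil x/B_l\rceil$ and $n'=\lceil(x-y)/B_l\rceil$. Then $\lceil y/B_l\rceil\le n-n'+1$, and by (NS)

$$c_{l,t_0}n'+c_{l,t^*}(n-n'+1)\le c_{l,t_0}n+c_{l,t^*}.$$

So this cap costs at most $c_{l,t^*}$. □

**Example 1** *Take demands $(1,2,1)$, batch and vehicle sizes 2, no setups, positive holding terms and a large stationary vehicle cost. Every link optimally ships $(2,2,0)$, so the last level is replenished while it holds a unit. The labels are 1 and 2. Cutting column 2 gives $(1,3,0)$ on the transportation links, with one more vehicle on each.*

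## 5 Approximation scheme for any number of levels

**Theorem 1** *Assume (NS) on the transportation links. For every $0<\varepsilon\le1$, a planning of cost at most $(1+\varepsilon)OPT$ can be computed in time $N^{(1/\varepsilon)^{\mathcal O(1/\varepsilon)}}$. If $B_2=\dots=B_L$, the time is $N^{\mathcal O(1/\varepsilon)}$. In both cases $L$ is part of the input, and the plant may have arbitrary capacities and non-decreasing production costs.*

Fix an integer $m\ge2$. Number the units from $1$ to $D(T)$. In a planning, unit $i$ crosses link $l$ in the first period with $X_l(t)\ge i$. For $l=L+1$, this period is its due date $\delta(i)$.

### 5.1 Structure of a near-optimal solution

**Definition 3 (Blocked planning)** *A planning is $(K,\Theta)$-blocked if $X_2,\dots,X_L$ take their values in $\Theta$, and there are sets $\{0,D(T)\}\subseteq A_2\subseteq\dots\subseteq A_L$ such that:*

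- *every element of $A_l$ is a value of $X_l$;*
- *if $a<b$ are consecutive in $A_l$, link $l$ carries units $a+1,\dots,b$ in at most $K$ shipments.*

The cuts must bound both the number of shipments per block and the number of possible quantities. One graph controls both. Let $H$ have vertex set $S_L$, with two labels adjacent if they are consecutive in some $S_l$, $2\le l\le L$. A path is *increasing* if its labels increase.

**Property 4** *For any weights $w\ge0$ on $S_L$, there is a set $R$ with $w(R)\le2w(S_L)/m$ such that every increasing path of $H-R$ has fewer than $m^m$ vertices.*

**Proof.** The graph $H$ is connected. Let $\lambda(z)$ be the distance from the smallest label to $z$, and call the level sets of $\lambda$ *layers*.

Suppose that $a<z<b$, where $a$ and $b$ are consecutive in $S_l$. Any set $S_j$ containing $z$ has $j>l$, and so contains $a$ and $b$. All neighbours of $z$ therefore lie in $[a,b]$. It follows that every path from the smallest label to $z$ meets $a$ or $b$, so

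$$\lambda(z)>\min\{\lambda(a),\lambda(b)\}. \tag{3}$$

Put in $R$ the lightest residue class of layers modulo $m$. In each layer, rank the labels in increasing order, and also put in $R$ the lightest residue class of ranks modulo $m$. Each of these two steps adds weight at most $w(S_L)/m$.

Consider an increasing path of $H-R$. It meets at most $m-1$ layers. Its vertices in the lowest of these layers have consecutive ranks. Indeed, a skipped vertex of that layer would lie strictly between the ends of an edge of the path, contradicting (3). So there are at most $m-1$ such vertices.

Deleting them leaves at most $m$ increasing paths, each meeting fewer layers. By induction, a path meeting at most $j$ layers has at most $(m-1)+m(m^{j-1}-1)=m^j-1$ vertices. □

Define a set of rounded fleet sizes

$$\mathcal V=\{0\}\cup\{\lfloor(1+1/m)^j\rfloor:\ j\ge0,\ (1+1/m)^j\le2D(T)\}.$$

For each integer $0\le n\le D(T)$, this set has an element in $[n,(1+1/m)n]$. Let $\Theta_K$ consist of the non-negative numbers $D(v)-k_1-\dots-k_K$, where $0\le v\le T$ and each $k_i$ has the form $nB_l$ with $n\in\mathcal V$ and $2\le l\le L$.

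**Property 5 (Decomposition Property)** *For $K=m^m$, there is a $(K,\Theta_K)$-blocked planning of cost at most $(1+2/m)(1+1/m)OPT$. If $B_2=\dots=B_L$, there is a $(2m,\Theta_0)$-blocked planning of cost at most $(1+1/m)OPT$.*

**Proof.** *Arbitrary sizes.* Give label $\tau$ the weight $w(\tau)=\sum c_{l,t_l(\tau)}$, summed over the links $2\le l\le L$ with $\tau\in S_l$. Every shipment uses a vehicle, so $w(S_L)\le OPT$. Take $R$ from Property 4, and apply Property 3 with $R_l=R\cap S_l$. The resulting planning $X'$ costs at most $(1+2/m)OPT$.

Round $\lceil x'_{l,t}/B_l\rceil$ up to the next element of $\mathcal V$, and let $k_{l,t}$ be $B_l$ times the result. We now ship as late as these capacities allow. Put $X''_1=X_1$ and $X''_{L+1}=D$. For $l=L,\dots,2$, put $X''_l(T)=D(T)$ and

$$X''_l(t-1)=\max\{X''_{l+1}(t-1),\ X''_l(t)-k_{l,t}\}. \tag{4}$$

Downward induction on $l$ and $t$ gives $X''_{l+1}\le X''_l\le X'_l$ and $0\le x''_{l,t}\le k_{l,t}$. So $X''$ is a planning, it ships only where $X'$ does, and it costs at most $1+1/m$ times as much as $X'$.

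By (2) and $X''\le X'$, we have $\theta''_l(\tau)=D(\tau-1)$ for $\tau\in R_l$. The same equality holds for $l=L+1$. For every other pair $(l,\tau)$, equations (2) and (4) give

$$\theta''_l(\tau)=\max\{\theta''_{l+1}(\tau),\ \theta''_l(\tau^+)-k_{l,t_l(\tau)}\}.$$

Here $\tau^+$ is the next label of $S_l$, and $\theta''_l(\tau^+)$ is read as $D(T)$ if there is none.

Expand this formula repeatedly, choosing a term that attains the maximum. Stop at a label of $R$, at link $L+1$, or after a last label. The value reached is some $D(v)$. The labels at which a capacity was subtracted form an increasing path of $H-R$, so there are fewer than $K$ subtractions. Hence $\theta''_l(\tau)\in\Theta_K$. Every value of $X''_l$ is one of these numbers or $D(T)$.

Finally, take

$$A_l=\{0,D(T)\}\cup\{D(\tau-1):\tau\in R_l\}.$$

Consecutive labels of $S_l$ outside $R$ form an increasing path of $H-R$. So each block consists of at most one shipment labelled in $R$, followed by fewer than $K$ others.

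*Identical sizes.* Build $R_2,R_3,\dots$ in turn, starting each set from the previous one and $R_2$ from the empty set. While $S_l$ has $2m-1$ consecutive labels outside $R_l$, add the middle one to $R_l$.

At all times, each label of $R_l$ is immediately preceded in $S_l$ by $m-1$ labels outside $R_l$. This gives disjoint groups of $m$ labels, each ending with its label of $R_l$. By (NS), that last label has the smallest vehicle cost in its group. So the planning $X'$ of Property 3 costs at most $(1+1/m)OPT$.

Its values on links $2,\dots,L$ are values of $X_2,\dots,X_L$ or of $D$, and hence lie in $\Theta_0$ by Property 2. With $A_l$ defined as above, each block has fewer than $2m$ shipments. □

### 5.2 Dynamic Programming Algorithm

Let $(K,\Theta)$ be the relevant pair from Property 5. It depends only on the instance and on $m$.

A *block* $\beta$ consists of numbers $\theta_0<\dots<\theta_r$ in $\Theta\cap[0,D(T)]$ and periods $t_1<\dots<t_r$, with $1\le r\le K$. It ships units $\theta_{j-1}+1,\dots,\theta_j$ in period $t_j$. We require that it ship no unit after its due date. Its cost on link $l$ is

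$$\gamma_l(\beta)=\sum_{j=1}^r\Big[g_{l,t_j}(\theta_j-\theta_{j-1})+\sum_{i=\theta_{j-1}+1}^{\theta_j}\ \sum_{t_j\le t<\delta(i)}e_{l,t}\Big].$$

This is computed in polynomial time by grouping units with the same due date. Put $V_L(\beta)=\gamma_L(\beta)$ and, for $2\le l<L$,

$$V_l(\beta)=\gamma_l(\beta)+\min\sum_jV_{l+1}(\beta_j). \tag{5}$$

The minimum is over sequences of blocks $\beta_j$ that partition the units of $\beta$ and ship no unit earlier than $\beta$ does. It is a shortest path problem with nodes in $\Theta$ and one arc per admissible block.

Unfolding (5) gives each unit of $\beta$ non-decreasing periods on links $l,\dots,L$, none after its due date. Two blocks may use the same period on the same link. Since $g_{l,t}$ is subadditive, merging their shipments cannot increase the cost.

**Sequencing the blocks of link 2.** Add an empty block, which ends at unit 0. Build a layered graph whose nodes are the pairs $(t,\beta)$, $0\le t\le T$, where $\beta$ is empty or has first period at most $t$. Let $Y(t,\beta)$ be the last unit shipped by $\beta$ up to period $t$, or $0$ for the empty block. There are two kinds of arcs:

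- from $(t-1,\beta)$ to $(t,\beta)$, of length 0;
- from $(t-1,\beta)$ to $(t,\beta')$, of length $V_2(\beta')$, if $\beta$ is finished before $t$, and $\beta'$ starts in period $t$ with the unit that follows those of $\beta$.

The source is the node of layer 0. The sinks are the nodes $(T,\beta)$ where $\beta$ ends at $D(T)$. Delete the nodes that lie on no source–sink path.

Every source–sink path gives feasible flows on links $2,\dots,L$, with $X_2=Y$ and with cost at most its length. Conversely, the blocks of a $(K,\Theta)$-blocked planning are admissible in (5). Such a planning therefore gives a path with $Y=X_2$, whose length is at most its cost on these links.

**Adding production.** For each budget equal to 0 or to a power $(1+1/m)^j$, find by binary search the largest quantity at most $\min\{P_t,D(T)\}$ that can be produced in period $t$ within that budget. These quantities form a set $U_t$ of polynomial size. For every feasible quantity $x$, some $u\in U_t$ satisfies $u\ge x$ and $g_{1,t}(u)\le(1+1/m)g_{1,t}(x)$.

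We propagate records $(z,C)$ backwards, where $z$ is a cumulative production and $C$ bounds the remaining cost. Each sink has the record $(D(T),0)$. Consider an arc of length $\ell$ from a node $\nu'$ of layer $t-1$ to a node $\nu$. For each record $(z,C)$ at $\nu$ and each $u\in U_t$, create at $\nu'$ the record

$$z'=\max\{Y(\nu'),z-u\},\qquad C'=C+\ell+g_{1,t}(u)+e_{1,t-1}\big(z'-D(t-1)\big).$$

Round a positive $C'$ up to a power of $1+1/(2mT)$. For each node and each rounded cost, keep only the smallest $z'$. Return the cheapest record at the source with $z=0$.

Since $z\ge Y(\nu)\ge Y(\nu')$, we have $0\le z-z'\le u$. Tracing the returned record therefore gives a planning of cost at most $C$.

Conversely, follow the path of the blocked planning $X^*$ of Property 5. By backward induction, its node in layer $t$ has a record with $z\le X^*_1(t)$, whose cost is at most $(1+1/m)(1+1/(2mT))^{T-t}$ times the remaining cost of the path and of $X_1^*$. For the induction step, choose the element $u\ge x^*_{1,t}$ described above. Then

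$$z'\le\max\{X^*_2(t-1),\ X^*_1(t)-x^*_{1,t}\}\le X^*_1(t-1),$$

and the holding term is no larger than in $X^*$. At the source this gives $z=0$.

**Complexity Analysis.** Since $(1+1/(2mT))^T\le1+1/m$, the overall ratio is at most $(1+2/m)(1+1/m)^3$. This is at most $1+\varepsilon$ for $m=\lceil10/\varepsilon\rceil$.

There are $(T|\Theta|)^{\mathcal O(K)}$ blocks, and all other work is polynomial in this number, $N$ and $m$. In general $K=m^m$ and $|\Theta_K|\le(T+1)(L|\mathcal V|)^K$, with $|\mathcal V|=\mathcal O(mN)$. For identical sizes, $K=2m$ and $|\Theta_0|\le L(T+1)^2$. Theorem 1 follows. □

## 6 Polynomial algorithm for identical vehicles without transportation setups

**Theorem 2** *Assume (NS), a standard plant, $B_2=\dots=B_L=B$, and $f_{l,t}=0$ for $l\ge2$. Then an optimal planning can be computed in time polynomial in the input size, with $L$ part of the input.*

**Proof.** In a latest planning, for $2\le l\le L$,

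$$s_{l,t}<B,\qquad\text{and}\qquad B\nmid x_{l,t}\ \Rightarrow\ \big(s_{l,t-1}=0\text{ and }B\nmid x_{l+1,t}\big). \tag{6}$$

Indeed, if $s_{l,t}\ge B$, let $t'\le t$ be the last shipping period, and postpone $\min\{B,x_{l,t'}\}$ units from $t'$ to $t+1$. If $B\nmid x_{l,t}$, then $s_{l,t-1}=0$ by Property 1(a). If moreover $B\mid x_{l+1,t}$, then $s_{l,t}=x_{l,t}\bmod B$, and we postpone these units to $t+1$. Each move exchanges a vehicle for at most one later vehicle, contradicting Definition 1.

For $2\le l\le L$, let $\Pi_l$ partition the horizon into intervals that start in period 1 and in the periods with $B\nmid x_{l,t}$. Let $\Pi_1$ consist of the whole horizon, and $\Pi_{L+1}$ of the single periods. By (6), each partition refines the previous one.

Let $[u,v]\in\Pi_l$ with $2\le l\le L$. By (6), levels $l,\dots,L$ are empty at the end of period $v$. During $(u,v]$, links $2,\dots,l$ ship multiples of $B$. The stocks at levels $2,\dots,l-1$ are below $B$, so they are constant on $[u,v]$. With $\sigma(t)=X_2(t)-D(t)$, we obtain

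$$X_l(t)=X_2(t)-\sigma(v)\qquad\text{for }t\in[u,v]\in\Pi_l. \tag{7}$$

This also holds for $l=L+1$.

Conversely, take nested partitions and non-decreasing functions $X_1\ge X_2$ from $0$ to $D(T)$ that respect the production capacity. Suppose that $\sigma$ vanishes at the end of each interval of $\Pi_2$. Suppose also that $\sigma(v')\ge\sigma(v)$ whenever $[u',v']\in\Pi_{l+1}$ lies in $[u,v]\in\Pi_l$, $l\ge2$. Then (7) defines a planning. Indeed, $X_l\ge X_{l+1}$, $x_{l,t}=x_{2,t}$ on $(u,v]$, and $x_{l,u}=X_2(u)-\sigma(v)-D(u-1)\ge d_u$.

The cost (1) of this planning is the production cost of period 1 plus the following charges:

- Each period $t$ is charged $e_{1,t}(X_1(t)-D(t))+\sigma(t)\sum_{j=2}^Le_{j,t}$.
- Each $[u,v]\in\Pi_l$, $2\le l\le L$, is charged $c_{l,u}\lceil x_{l,u}/B\rceil-\sigma(v)\sum_{t=u}^ve_{l,t}$.
- Each junction $(t-1,t)$ between two intervals of $\Pi_{l+1}$ inside one interval of $\Pi_l$, $1\le l\le L$, is charged $g_{1,t}(x_{1,t})+\lceil x_{2,t}/B\rceil\sum_{j=2}^lc_{j,t}$.

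Write $\xi_t=(X_1(t),X_2(t))$. By Property 2 we may restrict $\xi_t$ to $\Theta_1\times\Theta_0$. Let $G_l(u,v,\xi_u,\xi_v)$ be the least total charge of an interval $[u,v]\in\Pi_l$ and of everything nested in it.

The values $G_{L+1}$ are the period charges. For $l\le L$, the charge of the interval itself is determined by the arguments of $G_l$. The rest is a shortest path in an acyclic graph, whose arcs alternate between intervals of $\Pi_{l+1}$, priced by $G_{l+1}$, and junctions. Every charge and every feasibility condition depends only on the ends of an arc and on these arguments. There are polynomially many states. Minimizing $G_1(1,T,\xi_1,\xi_T)$ plus the production cost of period 1, with $\xi_T=(D(T),D(T))$, gives the optimum. □

## 7 NP-hardness for identical vehicles with setups

**Theorem 3** *Under (NS), with $L$ part of the input and time-dependent setup and holding costs, the problem is strongly NP-hard. This holds even with no capacity, $B_1=\dots=B_L=2$, stationary vehicle costs, no unit costs and demands in $\{0,2,3\}$. Unless P = NP, there is no fully polynomial approximation scheme.*

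We reduce from maximum independent set in connected planar graphs, which is NP-hard (Garey et al. 1976). Each vertex chooses between two shipping periods. Some edges are tested by the opportunity to save a vehicle, and the others by the opportunity to save a setup.

### 7.1 Construction

Take a spanning tree of the plane graph, and subdivide every other edge twice. Each such subdivision raises the independence number by exactly one. The resulting graph $G$ consists of a tree, with the new vertices as leaves, and a matching $M$ on those leaves.

Number the vertices $1,\dots,n$ in the order in which a walk around the tree first meets them. This is a preorder. By planarity, no two edges $ab,a'b'\in M$ satisfy $a<a'<b<b'$.

Write each edge as $ab$ with $a<b$. List first the $r$ edges of $M$, by increasing $b$. Then list the tree edges, with $b$ in postorder. Let $q$ be the total number of edges.

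*Window $i$* consists of the early period $2i-1$ and the late period $2i$. Early periods have no demand. Put $d_{2i}=3$ if $i$ is matched, and $d_{2i}=2$ otherwise.

We define loads $y^k_i$ for the steps $k=0,\dots,q$, starting from $y^0_i=d_{2i}$. If the $k$-th edge is $ab$, step $k$ moves $\mu_k$ units of load from $b$ to $a$. Here $\mu_k=1$ for $k\le r$, and $\mu_k=y^{k-1}_b$ for $k>r$. Put $Y^k(i)=\sum_{j\le i}y^k_j$. Thus $Y^k-Y^{k-1}$ equals $\mu_k$ for $a\le i<b$, and is zero elsewhere.

A window is *live* if its load is positive, in which case the load is at least 2. All windows are live up to step $r$. Just before the step of a tree edge $ab$, windows $a$ and $b$ are live and those strictly between them are not. Let $k(i)$ be the last step at which $i$ is live.

There are $L=2q+1$ links. Going upstream from the customer, call them frame 0, test 1, frame 1, …, test $q$, frame $q$. With the corresponding cumulative quantities, a planning satisfies

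$$D\le X^0\le\hat X^1\le X^1\le\dots\le\hat X^q\le X^q .$$

For $z\in\{0,1\}^n$, the *regular frames* $X^k_z$ ship $y^k_i$ in period $2i-z_i$. They satisfy $D\le X^0_z\le\dots\le X^q_z$, so they extend to a planning.

The cost is $\sum_{j=0}^4\Omega^{4-j}\Phi_j$, with the following terms.

- $\Phi_0$ is the sum of $X^k(2i)-D(2i)$ over the pairs with $k\le r$ and $Y^k(i)=D(2i)$, plus the number of shipments of frames $k>r$ in windows that are not live at step $k$.
- $\Phi_1$ is the number of vehicles on the frames $k\le r$.
- $\Phi_2=\sum_{k,i}(X^k(2i)-D(2i))$.
- $\Phi_3$ is twice the number of shipments on all frames. For each $i$, add 1 if frame 0 ships in period $2i$, and add 1 if frame $k(i)$ ships in period $2i-1$.
- $\Phi_4$ is $\sum_k\psi_k$, plus setup costs on frame 0 that are chosen at the end of the proof.

For the $k$-th edge $ab$, the test cost is

$$\psi_k=F_k+\big(\hat X^k(2a-1)-D(2a-1)\big)+\big(\hat X^k(2b-1)-D(2b-1)\big).$$

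For $k\le r$, $F_k$ is the number of vehicles on test $k$. For $k>r$, it is $\mu_k$ times the number of shipments on test $k$.

This cost has the form (1), with non-negative coefficients and stationary vehicle costs. We choose $\Omega$ larger than every possible value of each $\Phi_j$, so that minimization is lexicographic. Since $D(T)\le3n$, a polynomial $\Omega$ suffices.

### 7.2 Structure of an optimal solution

**Property 6** *A planning minimizes $(\Phi_0,\Phi_1,\Phi_2,\Phi_3)$ lexicographically if and only if its frames are $X^k_z$ for some $z$.*

**Proof.** Regular frames have $\Phi_0=0$, so assume $\Phi_0=0$.

For $k\le r$, the indices with $Y^k(i)=D(2i)$ cut the horizon into segments, and frame $k$ ships exactly the demand of each segment. A segment is a single window, or the span of an outermost edge among the first $k$. In such a span all loads $y^k_i$ are even, because the edges nested in it were listed earlier. Regular frames therefore use the fewest possible vehicles in every segment, and minimize $\Phi_1$.

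Assume that $\Phi_1$ is also minimal. We show by induction on $k$ that $X^k(2i)\ge Y^k(i)$. This is clear for $k=0$. For the $k$-th edge $ab$, only the indices $a\le i<b$ need an argument.

If $k\le r$, this edge is outermost among the first $k$, so all shipments of frame $k$ in its span are even. Thus $X^k(2i)\equiv Y^k(i)\pmod2$. Since $X^k(2i)\ge Y^{k-1}(i)=Y^k(i)-1$, the claim follows.

If $k>r$, frame $k$ ships nothing in windows $a+1,\dots,b$. Hence $X^k(2i)=X^k(2b)\ge Y^{k-1}(b)=Y^k(i)$.

So $\Phi_2$ is minimal exactly when $X^k(2i)=Y^k(i)$ for all $k$ and $i$. Assume this as well.

In regular frames, window $i$ contributes $2(k(i)+1)+1$ to $\Phi_3$. Splitting one of its loads between the two periods costs more. Suppose that none is split. For $1\le k\le k(i)$ we have

$$Y^k(i-1)\le Y^{k-1}(i-1)+1<Y^{k-1}(i).$$

So if frame $k-1$ ships early in window $i$, frame $k$ must do so too. Any change of period therefore makes frame 0 late and frame $k(i)$ early, and the window contributes $2(k(i)+1)+2$. The minimum is attained exactly by regular frames. □

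**Property 7** *Fix the regular frames of $z$, and let $ab$ be the $k$-th edge. The minimum of $\psi_k$ is $\mu_kz_az_b$ plus an affine function of $z$, whose integer coefficients are polynomially bounded and computable in polynomial time.*

**Proof.** Let $t_a=2a-z_a$ and $t_b=2b-z_b$. The difference $X^k_z-X^{k-1}_z$ is $\mu_k$ on $[t_a,t_b)$ and zero elsewhere. The test lies between these two functions.

Let $\eta_k(z)$ be the cost of choosing $\hat X^k=X^{k-1}_z$. It is affine in $z$, because its fixed part $F_k$ does not depend on $z$, and

$$X^{k-1}_z(2i-1)=Y^{k-1}(i-1)+z_iy^{k-1}_i .$$

Choosing $X^k_z$ instead saves $\mu_k$ in $F_k$: either loads $3,3$ become $4,2$, or one shipment disappears. It adds $\mu_k(z_a+1-z_b)$ to the holding terms. Its cost is therefore $\eta_k(z)+\mu_k(z_a-z_b)$.

Every other choice costs at least $\eta_k(z)$. Its holding terms are at least those of $X^{k-1}_z$, so it suffices to compare fixed parts on $[t_a,t_b]$.

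For $k\le r$, the shipments of $X^k_z$ in this interval are all even, and $X^{k-1}_z$ uses one more vehicle. To use fewer vehicles than $X^{k-1}_z$, the test must also have only even shipments there. It then agrees with $X^k_z$ modulo 2 and differs from it by at most 1, so it equals $X^k_z$.

For $k>r$, the frame $X^{k-1}_z$ has two shipments in the interval. The test must ship at $t_a$. If it ships nowhere else in the interval, it equals $X^k_z$.

The minimum is thus

$$\eta_k(z)+\mu_k\min\{0,z_a-z_b\}=\eta_k(z)-\mu_kz_b+\mu_kz_az_b.\qquad\square$$

**Proof of Theorem 3.** Once the frames are fixed, the tests are independent. By Property 7, their least total cost has the form $\kappa_0+\sum_i\kappa_iz_i+\sum_k\mu_kz_az_b$.

Let $\Lambda=1+\max_{i\ge1}|\kappa_i|$. Complete $\Phi_4$ with setup costs on frame 0, equal to $\Lambda-\kappa_i-1$ in period $2i-1$ and $\Lambda$ in period $2i$. These are non-negative. For the frames of $z$, the least value of $\Phi_4$ is now

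$$\kappa_0+n\Lambda-\sum_iz_i+\sum_k\mu_kz_az_b .$$

Since $\mu_k\ge1$, setting to zero one end of an edge with $z_a=z_b=1$ never increases this expression. Its minimum is therefore $\kappa_0+n\Lambda-\alpha(G)$, where $\alpha(G)$ is the independence number. By Property 6, $OPT$ equals an explicitly computable number minus $\alpha(G)$.

All data, and $OPT$ itself, are polynomially bounded integers. This proves strong NP-hardness, and a fully polynomial scheme would compute $OPT$ exactly. □

## 8 Conclusion and perspectives

Under (NS) and linear holding costs, serial lot sizing with step-wise transportation costs can be approximated arbitrarily well for any number of levels. Unless P = NP, it cannot be solved exactly in polynomial time, even with identical vehicles. Table 1 summarizes the results.

Table 1: Results under (NS), with $L$ part of the input.

| Vehicle sizes | Transportation setups | Plant | Result |
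|---|---|---|---|
| link-dependent | arbitrary | arbitrary capacities, non-decreasing costs | PTAS |
| identical | arbitrary | arbitrary capacities, non-decreasing costs | PTAS in time $N^{\mathcal O(1/\varepsilon)}$ |
| identical | none | standard | polynomial |
| all equal to 2 | arbitrary | standard, uncapacitated | strongly NP-hard |

The exponents of the scheme are large, and we do not know whether a running time of the form $\varphi(\varepsilon)N^{\mathcal O(1)}$ is possible. Our cuts rely on postponement and on a single vehicle size per link, so the scheme does not cover speculative transportation costs or mixed fleets. Finally, the reduction uses time-dependent setup and holding costs. It leaves open the exact complexity for identical vehicles and fully stationary costs.
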